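# The price of pathwise contraction in Langevin sampling, with and without global Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost surely contractive Langevin scheme returns a Lipschitz function of its Gaussian noise, which is why its iterates satisfy a log-Sobolev inequality. We study how many drift evaluations this property costs. We consider all adaptive samplers that make $q$ distinct drift queries with almost everywhere differentiable update rules, are $K$-Lipschitz in the noise for every drift in a given class, and reach $2$-Wasserstein error $\sqrt d/100$, with strong convexity normalized to one. For gradient drifts of condition number $\kappa$ and $d\ge K^2\kappa$, we prove $q\gtrsim\sqrt\kappa+\kappa/\log(2K)$. For strongly monotone drifts and $d\ge K^2\kappa^2$, we prove $q\gtrsim\sqrt\kappa+\kappa^2/\log^3(2K)$. For $K\ge\sqrt2$, both bounds are sharp up to constants when accuracy is required near Gaussian targets, and also on all smooth strongly log-concave targets if $K$ is bounded. For strongly convex potentials whose Hessian grows at most like $|x|^l$, with $0<l\le2$, the optimal number of queries at fixed $K\ge\sqrt2$ is of order $d^{l/2}$.

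## 1 Introduction

We want to sample from $\pi\propto e^{-u}$, where $u:\mathbb R^d\to\mathbb R$ is strongly convex and is accessed through $h=\nabla u$. Many guarantees for discretizations of the kinetic Langevin equation

$$d\theta_t=V_t\,dt,\qquad dV_t=-\big(\gamma V_t+h(\theta_t)\big)\,dt+\sqrt{2\gamma}\,dB_t$$

rest on pathwise contraction: two copies of the chain driven by the same noise approach each other for every realization of that noise [2, 3]. The iterates are then Lipschitz images of a Gaussian vector, and they inherit its log-Sobolev inequality.

Lytras and Mertikopoulos [1] extended this approach to potentials whose Hessian grows like $|x|^l$. They replace $h$ by a tamed drift that is strongly monotone and $M_\lambda$-Lipschitz, but is no longer a gradient. With the monotonicity constant equal to one, the relaxation time they certify is at least of order $M_\lambda^2$ steps, and their taming has $M_\lambda\gtrsim d^{(l+2)/2}$.

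By Caffarelli's theorem [4], $\pi$ is exactly a $1$-Lipschitz image of a Gaussian. Any obstruction to a cheaper construction is therefore computational. This suggests two questions.

- Can a different scheme, however nonlinear or adaptive, keep the Lipschitz property and avoid the squared condition number, or even be accelerated?
- What is the least cost of this property when the gradient grows superlinearly?

We answer them for samplers with almost everywhere differentiable update rules, at Wasserstein accuracy $\sqrt d/100$. Below, $K$ is the Lipschitz constant of the output in the noise.

1. **Lipschitz samplers cannot be accelerated.** For gradient drifts and $d\ge K^2\kappa$, every such sampler needs $\Omega(\kappa/\log 2K)$ queries. In sufficiently high dimension, a sampler with $O(\sqrt\kappa)$ queries must have $K\ge\frac12e^{\Omega(\sqrt\kappa)}$.

2. **Monotonicity alone squares the condition number.** If the Lipschitz property must hold for all strongly monotone drifts and $d\ge K^2\kappa^2$, the cost is $\Omega(\kappa^2/\log^3 2K)$. This is so even if accuracy is required only for nearly Gaussian targets.

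3. **The trade-offs are sharp.** For nearly Gaussian targets and $K\ge\sqrt2$, we match both bounds up to constants, including the powers of $\log K$.

4. **The optimal cost under superlinear growth.** For fixed $K\ge\sqrt2$, the cost lies between $c\min\{d^{l/2},d\}$ and $Cd^{l/2}$. For $l\le2$, which includes quartic potentials, the exponent $l+2$ arising from [1] can thus be lowered to $l/2$ and no further.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\operatorname{Sym}H=(H+H^\top)/2$. The law of $X$ is $\mathcal L(X)$, and $W_2$ is the $2$-Wasserstein distance. The constants $c,C>0$ are absolute unless stated otherwise. Standard facts (A1)–(A5) are listed in the Appendix.

## 2 Preliminaries

### 2.1 Blanket assumptions

By rescaling, we take the strong monotonicity constant to be one.

**Definition 1.** Let $\kappa\ge1$, $L\ge3$ and $l>0$. Among smooth drifts $h:\mathbb R^d\to\mathbb R^d$ with $|h(0)|\le1$, we consider three classes:

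- $\mathcal G_\kappa$: $h=\nabla u$ with $I\preceq\nabla^2u\preceq\kappa I$.
- $\mathcal M_\kappa$: $\operatorname{Sym}Dh\succeq I$ and $\|Dh\|\le\kappa$.
- $\mathcal S_{L,l}$: $h=\nabla u$ with $I\preceq\nabla^2u(x)\preceq L(1+|x|)^lI$.

We write $M(x)$ for the upper bound, that is, $\kappa$ or $L(1+|x|)^l$. Drifts in $\mathcal S_{L,l}$ satisfy Assumptions 1 and 2 of [1] with the same $L$ and $l$.

**Definition 2.** A *sampler with $q\ge1$ queries* is a family of Borel maps $y_i:\mathbb R^N\times(\mathbb R^d)^{i-1}\to\mathbb R^d$, $1\le i\le q+1$, with $N$ arbitrary. Given a drift $h$ and a seed $\xi\sim\mathcal N(0,I_N)$, it computes

$$g_i=h\big(y_i(\xi,g_1,\dots,g_{i-1})\big)\quad(1\le i\le q),\qquad F_h(\xi)=y_{q+1}(\xi,g_1,\dots,g_q).$$

We call $\mathsf p=(\xi,g_1,\dots,g_q)$ the *transcript*. It is *regular* if all the $y_i$ are differentiable at $\mathsf p$ and the query points $y_1,\dots,y_q$ are distinct.

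**Assumption 1.** Lebesgue-almost every point of $\mathbb R^N\times(\mathbb R^d)^q$ is regular.

All samplers below satisfy this assumption. Differentiability holds for locally Lipschitz update rules, and also for rules that branch across null sets. Distinctness only excludes asking for a value that is already known. Memory and computation are unrestricted, and the maps may depend on $d$ and on the class.

**Definition 3.** Let $K\ge1$. A sampler is *$K$-Lipschitz on a class* if $\xi\mapsto F_h(\xi)$ is $K$-Lipschitz for every $h$ in the class. It is *accurate at* $h=\nabla u$ if

$$W_2\big(\mathcal L(F_h(\xi)),\pi\big)\le\sqrt d/100 .$$

It is *accurate near Gaussians* if, for some $\delta>0$, it is accurate at every $h\in\mathcal G_\kappa$ such that $\sup_x|h(x)-Hx|\le\delta$ for some symmetric $H$ with $I\preceq H\preceq\kappa I$.

Our lower bounds apply a fortiori to any smaller Wasserstein error.

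### 2.2 Contractive discretizations of the kinetic Langevin SDE

**Lemma 1.** *Let $z_{n+1}=T(z_n,\xi_{n+1})$ with $z_0$ fixed. Suppose that, in a norm dominating the Euclidean norm of the position, $T$ is $\rho$-Lipschitz in $z$ with $\rho<1$, and $\sigma$-Lipschitz in the noise. Then the position at any time is a $\sigma/\sqrt{1-\rho^2}$-Lipschitz function of $(\xi_1,\xi_2,\dots)$.*

*Proof.* Two trajectories differ at time $n$ by at most $\sigma\sum_i\rho^{n-i}|\xi_i-\xi_i'|$. Apply Cauchy–Schwarz. ∎

For example, take the exponential scheme of [1], with step size $\lambda$, a drift in $\mathcal M_\kappa$, $\gamma\ge3\kappa$ and $\gamma\lambda\le1/2$. The contraction lemma behind [1, Theorem 1] gives $\rho^2=1-\lambda/(2\gamma)$ in the norm $|(x,x+2v/\gamma)|$. In these coordinates, each component of the noise has covariance of trace

$$\frac2\gamma\int_0^\lambda\big[(1-e^{-\gamma t})^2+(1+e^{-\gamma t})^2\big]\,dt\le\frac{8\lambda}\gamma .$$

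The scheme is therefore $4$-Lipschitz on $\mathcal M_\kappa$, and its certified rate $\lambda/(2\gamma)$ is at most $1/(36\kappa^2)$. The tamed version is $4$-Lipschitz on $\mathcal S_{L,l}$, with $M_\lambda$ in place of $\kappa$.

## 3 Convexity preserving taming scheme

For the upper bound on $\mathcal S_{L,l}$ we need a tamed drift that remains a gradient. Fix a smooth, strictly increasing $\tau_0:[0,\infty)\to[0,3)$ with $\tau_0(t)=t$ on $[0,2]$, $\tau_0'\le1$ and $\tau_0''$ bounded.

**Definition 4.** For $r\ge1$, put $M_r=L(1+3r)^l$, $\tau(x)=r\,\tau_0(|x|/r)\,x/|x|$ and $w(x)=u(x)-|x|^2/2$. With $C_0$ a large absolute constant, let

$$u_r(x)=\tfrac12|x|^2+w(\tau(x))+\tfrac12C_0M_r(|x|-r)_+^2,\qquad\pi_r\propto e^{-u_r}.$$

**Lemma 2.** *Let $\nabla u\in\mathcal S_{L,l}$.*

1. *$u_r=u$ on $B(0,r)$, and $\nabla u_r(x)$ is computed from the single value $h(\tau(x))$.*
2. *$u_r$ is $1$-strongly convex and $\nabla u_r$ is $CM_r$-Lipschitz.*
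3. *There is $C_1=C_1(L,l)$ such that $r=C_1\sqrt d$ gives $W_2(\pi_r,\pi)\le\sqrt d/200$.*

The proof is in Section 6.1.

## 4 Main results

### 4.1 Results for globally Lipschitz drifts

Write $s=\min\{q,\log(2K)\}$.

**Theorem 1.** *A sampler with $q$ queries that is $K$-Lipschitz on $\mathcal G_\kappa$ and accurate near Gaussians satisfies $qs\ge c\min\{\kappa,d/K^2\}$. In particular, if $d\ge K^2\kappa$, then*

$$q\ge c\Big(\sqrt\kappa+\frac{\kappa}{\log(2K)}\Big).$$

**Theorem 2.** *A sampler with $q$ queries that is $K$-Lipschitz on $\mathcal M_\kappa$ and accurate near Gaussians satisfies $qs^3\ge c\kappa^2$ or $qs\ge cd/K^2$. In particular, if $d\ge K^2\kappa^2$, then*

$$q\ge c\Big(\sqrt\kappa+\frac{\kappa^2}{\log^3(2K)}\Big).$$

By Lemma 1, these theorems bound the number of drift evaluations that a contractive chain must make before it becomes accurate.

**Theorem 3.** *Let $d\ge1$, $\kappa\ge1$ and $K\ge\sqrt2$. There are samplers that are accurate near Gaussians and*

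1. *$K$-Lipschitz on $\mathcal G_\kappa$, with $q\le C(\sqrt\kappa+\kappa/\log(2K))$;*
2. *$K$-Lipschitz on $\mathcal M_\kappa$, with $q\le C(\sqrt\kappa+\kappa^2/\log^3(2K))$.*

*For $K=\sqrt2$, both can be taken accurate on all of $\mathcal G_\kappa$.*

**Remark 1.** Some restriction on the dimension is necessary. A sampler can query the $d$ basis vectors, symmetrize the resulting matrix, clip its spectrum to $[1,\kappa]$ to get $\hat H$, and return $\hat H^{-1/2}\xi$. This sampler is $1$-Lipschitz and accurate near Gaussians.

### 4.2 Results for superlinearly growing drifts

**Theorem 4.** *Fix $K\ge\sqrt2$, $L\ge3$ and $l>0$. Let $q_*(d)$ be the least number of queries of a sampler that is $K$-Lipschitz on $\mathcal S_{L,l}$ and accurate at every drift in this class. Then*

$$c\min\{d^{l/2},d\}\le q_*(d)\le Cd^{l/2},$$

*where $c$ and $C$ depend only on $K$, $L$ and $l$. In particular, $q_*(d)\asymp d^{l/2}$ for $l\le2$.*

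### 4.3 Comparison with related literature

**The tamed schemes.** Theorem 2 shows that the order $\kappa^2$ in [1] cannot be improved, in high dimension, by any scheme with bounded $K$ whose Lipschitz property uses only monotonicity and Lipschitz continuity of the drift. The particular taming of [1] has $M_\lambda^2>d$, so the statement relevant to its class of potentials is Theorem 4.

**Lower bounds for sampling.** For unrestricted samplers, Chewi et al. [5] proved the bound $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ in total variation. It is nearly sharp for Gaussians; see also [6]. The $\Omega(\kappa)$ bound of Zhou and Suzuki [7] concerns the larger class of log-Sobolev targets.

Bou-Rabee [8] proved non-acceleration for fixed-parameter Strang splittings, and Sharma [9] for samplers with heavy-ball structure. Their results need no Lipschitz hypothesis, but they concern particular recursions. Ours assume a stability property and leave the recursion free. We know of no earlier query lower bound for Lipschitz samplers.

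**Stability of deterministic methods.** Attia and Koren [10] showed that Nesterov's method can be exponentially unstable. Sanz-Serna and Zygalakis [11] studied the limits of contractivity of Runge–Kutta methods on convex gradient systems.

**Borrowed ideas.** Treating the Jacobians at distinct stages as independent comes from Runge–Kutta stability theory [12]. Applying Markov's inequality to a multi-affine polynomial is the polynomial method of query complexity [13]. Conditioning a Haar matrix on adaptive queries is standard; see [5, 14].

Adding a radial term before truncating is the idea of Johnston and Sabanis [15], which [1] also uses. Chen et al. [16] preserve the gradient structure with a different cutoff, which uses values of $u$.

**What is not settled.** Theorem 4 leaves a gap for $l>2$. The upper bounds are at the fixed accuracy of Definition 3, and the improvements for large $K$ hold only near Gaussians. The lower bounds concern the map from noise to output. They do not address mean-square contraction, or log-Sobolev inequalities obtained by other means.

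## 5 Proof strategy

**Independent Jacobians.** A small modification of the drift can prescribe its Jacobian at each query point without changing any answer. The Jacobian of the output is affine in each of these $q$ matrices. The Lipschitz property therefore bounds a multi-affine function on a product set.

**A polynomial for the variance.** We run the sampler on a randomly rotated, nearly Gaussian target. A covariance identity expresses the output variance through the Jacobians of two correlated runs. These runs reveal only a small subspace. On its complement we can move one eigenvalue freely. It follows that the variances in all eigenspaces are close to the values of a single polynomial $\Phi$.

**Incompatible constraints.** Accuracy forces $\Phi$ to resemble $a\mapsto1/(2+a)$ at chosen points of $[0,20k^2]$, which no polynomial of degree $k$ can do. The multi-affine bound limits the growth of $\Phi$ in the complex plane. If $q$ is too small, $\Phi$ is then close to its Taylor polynomial of degree $k\asymp\log(2K)$, a contradiction. For monotone drifts, random skew-symmetric Jacobians give a stronger growth bound.

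## 6 Proof section

### 6.1 Proof of properties of the taming scheme

*Proof of Lemma 2.* Part 1 follows from

$$\nabla u_r(x)=x+D\tau(x)^\top\big(h(\tau(x))-\tau(x)\big)+C_0M_r(|x|-r)_+\,x/|x| .$$

For part 2, the map $\tau$ takes values in $B(0,3r)$, with $\|D\tau\|\le1$ and $\|D^2\tau\|\le C/r$. On this ball, $0\preceq\nabla^2w\preceq M_rI$ and $|\nabla w|\le4rM_r$. Moreover,

$$\nabla^2(w\circ\tau)=D\tau^\top\,\nabla^2w(\tau)\,D\tau+\langle\nabla w(\tau),D^2\tau\rangle .$$

The first term lies between $0$ and $M_rI$. The second vanishes for $|x|\le2r$ and has norm at most $CM_r$ elsewhere. The Hessian of $\frac12(|x|-r)_+^2$ lies between $0$ and $I$ almost everywhere, and is at least $I/2$ for $|x|\ge2r$. Taking $C_0$ large proves part 2.

For part 3, $|\nabla u_r-h|$ vanishes on $B(0,r)$ and is at most $C_{L,l}(1+|x|)^{l+1}$ outside it. By (A1) and Cauchy–Schwarz, for $C_1\ge2$,

$$W_2^2(\pi_r,\pi)\le C'_{L,l}\,d^{l+1}e^{-(C_1-2)^2d/4}.$$

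If $C_1$ is large, this is at most $d/200^2$ for every $d\ge1$. ∎

### 6.2 The Jacobian of a sampler

At a regular transcript $\mathsf p$, put $b_i=\partial_\xi y_i$ and $B_{ij}=\partial_{g_j}y_i$ for $j<i$. For $d\times d$ matrices $H=(H_1,\dots,H_q)$, define

$$Y_i=b_i+\sum_{j<i}B_{ij}H_jY_j,\qquad D_{\mathsf p}(H)=Y_{q+1}.$$

If the run of $h$ on $\xi$ has transcript $\mathsf p$, the chain rule gives

$$DF_h(\xi)=D_{\mathsf p}\big(Dh(y_1),\dots,Dh(y_q)\big).\tag{1}$$

View $B$ as a strictly lower triangular block matrix and $H$ as block diagonal, and set $G=(I-BH)^{-1}B$. Replacing $H$ by $H+\Delta$ replaces $Y$ by the solution of $Y^\Delta=Y+G\Delta Y^\Delta$. Hence

$$\operatorname{rank}\big(D_{\mathsf p}(H+\Delta)-D_{\mathsf p}(H)\big)\le\sum_i\operatorname{rank}\Delta_i,\tag{2}$$

and iterating the same equation gives

$$D_{\mathsf p}(H+\Delta)=D_{\mathsf p}(H)+\sum_{t=1}^q\ \sum_{i_1<\dots<i_t\le q}G_{q+1,i_t}\Delta_{i_t}G_{i_t,i_{t-1}}\cdots G_{i_2,i_1}\Delta_{i_1}Y_{i_1}.\tag{3}$$

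In particular, $D_{\mathsf p}$ is affine in each $H_i$.

We will use slowly varying cutoffs. For each $\alpha>0$ there are $\theta>0$, independent of $d$, and a smooth $\eta:\mathbb R^d\to[0,1]$ such that

$$\eta=1\text{ on }B(0,\theta),\qquad\eta=0\text{ off }B(0,1),\qquad|x||\nabla\eta|+|x|^2\|\nabla^2\eta\|\le\alpha.\tag{4}$$

Indeed, take $\eta(x)=\eta_0(\varepsilon\log|x|)$ with $\varepsilon$ small, where $\eta_0=1$ on $(-\infty,-1]$ and $\eta_0=0$ on $[0,\infty)$. The last bound in (4) is invariant under dilations.

Let $\mathcal C$ be one of the three classes. Let $\mathcal O(y)$ be the set of matrices that satisfy its Jacobian constraints at $y$ with strict inequalities. For the gradient classes, these matrices are required to be symmetric. The set $\mathcal O(y)$ is convex and relatively open.

**Lemma 3.** *Let the sampler be $K$-Lipschitz on $\mathcal C$. Suppose that $h\in\mathcal C$ has $|h(0)|<1$, that a run of $h$ has a regular transcript $\mathsf p$, and that $Dh(y_i)\in\mathcal O(y_i)$ for all $i\le q$. Then*

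$$\|D_{\mathsf p}(H_1,\dots,H_q)\|\le K\qquad\text{for all }H_i\in\mathcal O(y_i).$$

*Proof.* Put $\Delta_i=H_i-Dh(y_i)$ and $\eta_i(x)=\eta((x-y_i)/\varrho)$. In the gradient classes, let

$$\tilde h=h+\sum_i\nabla\Big[\tfrac12\eta_i(x)\langle x-y_i,\Delta_i(x-y_i)\rangle\Big].$$

In $\mathcal M_\kappa$, let $\tilde h=h+\sum_i\eta_i(x)\Delta_i(x-y_i)$.

For small $\varrho$, the supports are disjoint. Then $\tilde h(y_i)=h(y_i)$, $D\tilde h(y_i)=H_i$ and $\sup|\tilde h-h|=O(\varrho)$. On $B(y_i,\varrho)$,

$$D\tilde h=(1-\eta_i)Dh(y_i)+\eta_iH_i+O(\alpha+\varrho).$$

The segment from $Dh(y_i)$ to $H_i$ is a compact subset of $\mathcal O(y_i)$, and $M$ is continuous. Thus $\tilde h\in\mathcal C$ when $\alpha$ and $\varrho$ are small. Its run on $\xi$ has the same transcript, so (1) gives $D_{\mathsf p}(H)=DF_{\tilde h}(\xi)$. This matrix has norm at most $K$. ∎

### 6.3 The hard targets

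Fix an integer $k\ge2$ and put $R=20k^2$.

**Lemma 4.** *There are distinct $a_1,\dots,a_{k+2}\in[0,R]$ and nonzero weights $\nu_j$ with $\sum_j|\nu_j|=1$ such that*

$$\sum_j\nu_jP(a_j)=0\ \text{ for all polynomials }P\text{ of degree}\le k,\qquad\sum_j\frac{\nu_j}{2+a_j}\ge\frac1{16}.$$

*Proof.* Suppose that $P$ has degree at most $k$ and is within $1/16$ of $1/(2+a)$ on $[0,R]$. Then $|P|\le9/16$, so Markov's inequality gives $|P'|\le9/160$. Hence $P(0)-P(2)\le9/80$. On the other hand, $P(0)-P(2)\ge1/4-1/8>9/80$.

The error of best approximation therefore exceeds $1/16$. It is attained with alternating signs at $k+2$ points $a_j$. The divided-difference weights at these points also alternate in sign, and they annihilate polynomials of degree at most $k$. Normalize them and choose their overall sign. ∎

Choose integers $n_j\ge0$ with $\sum_jn_j=d$ and $\big|n_j-d|\nu_j|\big|\le1$. Let $A_0$ be diagonal, with eigenvalue $a_j$ of multiplicity $n_j$ and spectral projections $P_j^0$. With $U$ Haar distributed on the orthogonal group, put

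$$A=U^\top A_0U,\qquad P_j=U^\top P_j^0U .$$

Let a number $\Lambda$ and a smooth function $\chi:\mathbb R^d\to[0,1]$ satisfy

$$\begin{gathered}R\le\Lambda,\qquad3+\Lambda\chi(x)\le M(x),\\ |x||\nabla\chi|+|x|^2\|\nabla^2\chi\|\le\frac1{16R},\qquad\chi(x)=1\ \text{ for }|x|\ge\frac{\sqrt d}{400R}.\end{gathered}\tag{5}$$

For $\mathcal G_\kappa$ and $\mathcal M_\kappa$ we always take $\chi\equiv1$ and $\Lambda=\kappa-3$. The hard potentials are

$$u_A(x)=|x|^2+\tfrac12\chi(x)\langle x,Ax\rangle+\phi(x),\qquad h_A=\nabla u_A .$$

The small deterministic term $\phi$ keeps the transcript away from the exceptional set in Assumption 1.

**Lemma 5.** *There are smooth $\phi$, with $\sup|\nabla\phi|+\sup\|\nabla^2\phi\|$ arbitrarily small, such that the run of $h_A$ on $\xi$ has a regular transcript for almost every $(A,\xi)$.*

*Proof.* Let $\mathcal V=\{P(x)e^{-|x|^2}:\deg P\le2q\}$. For now, let $\phi$ be a nondegenerate Gaussian vector in $\mathcal V$, independent of $\xi$, and fix $A$. We show by induction on $i$ that $(\xi,g_1,\dots,g_i)$ has a density.

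Suppose this holds for some $i<q$. By Assumption 1, the points $y_1,\dots,y_{i+1}$ are almost surely distinct. Given $(\xi,g_1,\dots,g_i)$, the law of $\phi$ is the Gaussian law conditioned on $\nabla\phi(y_1),\dots,\nabla\phi(y_i)$. For any $v\in\mathbb R^d$, the function

$$\langle v,x-y_{i+1}\rangle\prod_{j\le i}|x-y_j|^2\,e^{-|x|^2}$$

belongs to $\mathcal V$. Its gradient vanishes at $y_1,\dots,y_i$ and is a positive multiple of $v$ at $y_{i+1}$. Hence $g_{i+1}$ is conditionally a nondegenerate Gaussian vector. This completes the induction.

The transcript is thus almost surely regular. By Fubini's theorem, Lebesgue-almost every $\phi\in\mathcal V$ has the required regularity property. Choose one close to zero. ∎

Fix such a $\phi$ with $|\nabla\phi|\le1/200$ and $\|\nabla^2\phi\|\le1/8$. If the sampler is assumed accurate only near Gaussians, we also require $|\nabla\phi|\le\delta$. Differentiating gives

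$$\nabla^2u_A(y)=2I+\chi(y)A+E(y,Ay),$$

$$E(y,v)=\nabla\chi\,v^\top+v\,\nabla\chi^\top+\tfrac12\langle y,v\rangle\nabla^2\chi+\nabla^2\phi .$$

By (5), $\|E(y,Ay)\|\le1/4$. Therefore

$$2I+\chi(y)X+E(y,Ay)\in\mathcal O(y)\qquad\text{whenever }0\preceq X\preceq\Lambda I.\tag{6}$$

In particular, $h_A\in\mathcal C$, and Lemma 3 applies to it.

By (5) again, $|h_A(x)-(2I+A)x|\le\sqrt d/100$ for all $x$. Under the hypotheses of each lower bound, the sampler is accurate at $h_A$. Then (A1) gives

$$W_2\Big(\mathcal L\big(F_{h_A}(\xi)\mid A\big),\ \mathcal N\big(0,(2I+A)^{-1}\big)\Big)\le\sqrt d/50.\tag{7}$$

### 6.4 A polynomial for the output variance

From now until the end of Section 7.2, the sampler is $K$-Lipschitz on $\mathcal C$ and accurate at the drifts $h_A$, condition (5) holds, and

$$d\ge2000\,qkK^2.\tag{8}$$

Let $\xi'=t\xi+\sqrt{1-t^2}\,\tilde\xi$, where $t$ is uniform on $[0,1]$, $\tilde\xi$ is a copy of $\xi$, and $t,\xi,\tilde\xi,U$ are independent. Run the sampler with drift $h_A$, first on $\xi$ and then on $\xi'$.

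At each of the $2q$ query points $y$, reveal $Uy$ and then the vectors $P_jy=U^\top P_j^0Uy$. They determine $Ay$, and hence the answer $h_A(y)$. Let $\mathcal T$ be the $\sigma$-field generated by these vectors and by $\xi,\xi'$. Let $W$ be the span of all the $P_jy$. Then $W$ contains the query points, it is invariant under $A$, and $\dim P_jW\le2q$.

Each step reveals $U$ or $U^\top$ at a vector determined by the earlier steps. A uniformly distributed isometry, conditioned on its value at one vector, is uniformly distributed between the orthogonal complements. By induction, given $\mathcal T$, the map $U$ is known on $W$ and is a uniform isometry from $W^\perp$ onto $(UW)^\perp$.

Consequently, given $\mathcal T$, the restriction of $A$ to $W^\perp$ has known eigenvalues and a Haar-distributed orthonormal eigenbasis. The multiplicity of $a_j$ there is at least $n_j-2q$.

Let $a_*$ be an $a_j$ with the largest $n_j$, and let $V\subset W^\perp$ be the corresponding eigenspace. By (8),

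$$n:=\dim V\ge\frac d{k+2}-2q\ge\frac d{4k}.\tag{9}$$

Let $f$ be the first vector of the Haar eigenbasis that lies in $V$. Given $\mathcal T$ and $A$, it is uniform on the unit sphere of $V$. Put

$$A_z=A+(z-a_*)ff^\top .$$

For the first run, define

$$\mathcal D(X_1,\dots,X_q)=D_{\mathsf p}\Big(\big(2I+\chi(y_i)X_i+E(y_i,Ay_i)\big)_{i\le q}\Big),$$

and write $\mathcal D(X)$ when all arguments equal $X$. Define $\mathcal D'$ in the same way for the second run. Both functions are $\mathcal T$-measurable. By Lemma 3 and (6),

$$\|\mathcal D(X_1,\dots,X_q)\|\le K,\qquad\|\mathcal D'(X_1,\dots,X_q)\|\le K\qquad(0\preceq X_i\preceq\Lambda I).\tag{10}$$

Finally, set

$$Q(X)=\mathcal D(X)\mathcal D'(X)^\top,\qquad\Phi(z)=\mathbb E\big[f^\top Q(A_z)f\big].$$

The expression inside the expectation is a polynomial in $z$ of degree at most $2q$, bounded by $K^2$ on $[0,\Lambda]$. The same is therefore true of $\Phi$.

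**Lemma 6.** *Let $\Sigma_A$ be the covariance of $F_{h_A}(\xi)$ given $A$. For every $j$,*

$$\big|n_j\Phi(a_j)-\mathbb E\operatorname{tr}(P_j\Sigma_A)\big|\le9qK^2 .$$

*Proof.* By (1) and (A2), $\Sigma_A=\mathbb E[Q(A)\mid A]$. Hence $\mathbb E\operatorname{tr}(P_j\Sigma_A)=\mathbb E\operatorname{tr}(P_jQ(A))$.

Let $\tilde P_j$ be the projection onto the $a_j$-eigenspace of $A_{a_j}$ inside $W^\perp$. Its rank $\tilde n_j$ is $\mathcal T$-measurable, and

$$|\tilde n_j-n_j|\le2q,\qquad\|\tilde P_j-P_j\|_1\le2q+1 .$$

The range of $\tilde P_j$ is spanned by $\tilde n_j$ vectors of the Haar eigenbasis, one of which is $f$. Permuting them preserves the conditional law of the basis and leaves $A_{a_j}$ unchanged. Since $Q$ is $\mathcal T$-measurable,

$$\mathbb E\big[\tilde n_j\,f^\top Q(A_{a_j})f\big]=\mathbb E\operatorname{tr}\big(\tilde P_jQ(A_{a_j})\big).$$

By (2) and (10), the matrix $\mathcal D(A_{a_j})-\mathcal D(A)$ has rank at most $q$ and norm at most $2K$. The same holds for $\mathcal D'$. Thus $\|Q(A_{a_j})-Q(A)\|_1\le4qK^2$.

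Now replace $\tilde n_j$ by $n_j$, $\tilde P_j$ by $P_j$, and $Q(A_{a_j})$ on the right by $Q(A)$. The total error is at most $(2q+(2q+1)+4q)K^2\le9qK^2$. ∎

**Proposition 1.** *Every polynomial $P$ of degree at most $k$ satisfies $\max_{[0,R]}|\Phi-P|>1/50$. Consequently, neither of the following can hold:*

- *(a) $k\ge2q$;*
- *(b) $k\ge\log(200K^2)$, and $|\Phi(z)|\le4K^2e^k$ for all complex $z$ with $|z|\le8R$.*

*Proof.* Let $\Theta=\sum_j\operatorname{sgn}(\nu_j)P_j$. Given $A$, couple the centred output $X$ with $Z\sim\mathcal N(0,(2I+A)^{-1})$ so that $\|X-Z\|_{L^2}\le\sqrt d/50$. This is possible by (7), since centring does not increase the distance. As $\|Z\|_{L^2}\le\sqrt{d/2}$,

$$\big|\operatorname{tr}\Theta\big(\Sigma_A-(2I+A)^{-1}\big)\big|\le\|X-Z\|_{L^2}\|X+Z\|_{L^2}\le0.029\,d .$$

Average over $A$ and apply Lemma 6. Then replace $\operatorname{sgn}(\nu_j)n_j$ by $d\nu_j$, at a cost of at most $2K^2$ for each $j$. Using Lemma 4 and (8), we obtain

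$$\sum_j\nu_j\Phi(a_j)\ge\frac1{16}-0.029-\frac{11(k+2)qK^2}{d}>\frac1{50}.$$

The weights annihilate $P$ and have total absolute value one. This proves the first claim.

Under (a), we could take $P=\Phi$. Under (b), Cauchy's estimates show that the Taylor polynomial of degree $k$ at $0$ approximates $\Phi$ on $[0,R]$ within

$$4K^2e^k\sum_{i>k}8^{-i}\le4K^2e^{-k}\le1/50 .$$

Both contradict the first claim. ∎

## 7 Proofs of the lower bounds

### 7.1 Growth of $\Phi$ for gradient drifts

**Lemma 7.** *For all $z\in\mathbb C$, $|\Phi(z)|\le K^2e^{4q|z|/\Lambda}$.*

*Proof.* The function

$$f^\top\mathcal D(A_{z_1},\dots,A_{z_q})\,\mathcal D'(A_{z_{q+1}},\dots,A_{z_{2q}})^\top f$$

is affine in each $z_i$. By (10), it is bounded by $K^2$ on $\{0,\Lambda\}^{2q}$. Interpolating in each variable bounds its value at $(z,\dots,z)$ by

$$K^2\big(|1-z/\Lambda|+|z|/\Lambda\big)^{2q}\le K^2e^{4q|z|/\Lambda}.\qquad∎$$

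### 7.2 Growth of $\Phi$ for monotone drifts

**Lemma 8.** *Let $\mathcal C=\mathcal M_\kappa$, with $\kappa\ge8$, $R\le\kappa/4$ and $d\ge4qk^2$. Put $\omega=\frac14\min\{\kappa,\sqrt{d/(4k)}\}$. Then*

$$|\Phi(z)|\le4K^2e^k\qquad\text{whenever }|z-a_*|\le\frac{\omega}{68}\sqrt{k/q}.$$

*Proof.* Condition on $\mathcal T$ and $A$. Let $P_V$ be the projection onto $V$. By (9), $n\ge qk\ge2$ and $\omega\le\sqrt n/4$.

*Step 1: an isotropic admissible perturbation.* Let $J_0$ act on $V$ as the direct sum of $\lfloor n/2\rfloor$ rotations by a right angle, with a zero block if $n$ is odd. Let $J$ be a Haar-random orthogonal conjugate of $J_0$ within $V$, extended by zero. Then $J$ is skew-symmetric, $\|J\|=1$ and $\mathbb EJ=0$. By orthogonal invariance and skew-symmetry, its entries in an orthonormal basis of $V$ satisfy

$$\mathbb E\,J_{ab}J_{a'b'}=\beta(\delta_{aa'}\delta_{bb'}-\delta_{ab'}\delta_{ba'}),\qquad\beta=\frac{2\lfloor n/2\rfloor}{n(n-1)}\in\Big[\frac1n,\frac1{n-1}\Big].$$

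With an independent uniform sign $\epsilon$, put $\Delta=\omega(J+\epsilon\sqrt\beta\,P_V)$. Then $\mathbb E\Delta=0$, and for every symmetric $Z$,

$$\mathbb E[\Delta Z\Delta^\top]=\omega^2\beta\,\operatorname{tr}(P_VZ)\,P_V.\tag{11}$$

Since $\omega\sqrt\beta<1/2$, the matrix $\nabla^2u_A(y)+\Delta$ has symmetric part at least $\frac54I$. Its norm is at most $\frac94+R+\omega+\frac12<\kappa$. It therefore belongs to $\mathcal O(y)$.

*Step 2: Parseval's identity.* Let $\Delta_1,\dots,\Delta_q$ be independent copies of $\Delta$. By Lemma 3,

$$\|P_V\mathcal D(A+\Delta_1,\dots,A+\Delta_q)\|_F^2\le nK^2 .$$

Expand this matrix using (3), around $H_i=\nabla^2u_A(y_i)$. For $S=\{i_1<\dots<i_t\}$, put $i_{t+1}=q+1$ and

$$c_S=\frac{\|P_VY_{i_1}\|_F}{\sqrt n}\prod_{b=1}^t\frac{\|P_VG_{i_{b+1},i_b}P_V\|_F}{\sqrt n}.$$

Terms with different $S$ are orthogonal in $L^2$, because the $\Delta_i$ are independent and centred. Applying (11) $t$ times shows that the term indexed by $S$ has mean squared Frobenius norm

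$$(\omega^2\beta)^tn^{t+1}c_S^2\ge n\,\omega^{2t}c_S^2 .$$

Hence $\sum_{|S|=t}c_S^2\le K^2\omega^{-2t}$. By Cauchy–Schwarz and $\binom qt\le(eq/t)^t$,

$$\sum_{|S|=t}c_S\le K\Big(\frac{\sqrt{eq/t}}{\omega}\Big)^t.\tag{12}$$

*Step 3: rank-one perturbations.* By (3), $f^\top\mathcal D(A+\zeta ff^\top)=\sum_{t=0}^q\zeta^tw_t$, where $|w_0|\le K$ and

$$w_t=\sum_{|S|=t}\ \prod_{b=1}^t\big(f^\top G_{i_{b+1},i_b}f\big)\ f^\top Y_{i_1}\qquad(t\ge1).$$

The vector $f$ is uniform on the unit sphere of $V$. By (A3), for any matrices $G$ and $Y$ of these sizes,

$$\|f^\top Gf\|_{L^{2t+2}}\le\Big(1+\frac{5t}{\sqrt n}\Big)\frac{\|P_VGP_V\|_F}{\sqrt n},$$

$$\big\||f^\top Y|\big\|_{L^{2t+2}}^2\le(1+\sqrt2\,t)\frac{\|P_VY\|_F^2}{n}\le4^t\,\frac{\|P_VY\|_F^2}{n}.$$

Apply Hölder's inequality to the $t+1$ factors of each summand, and then use (12):

$$\|w_t\|_{L^2}\le K\Big[\frac{17\sqrt q}{\omega}\Big(\frac1{\sqrt t}+\sqrt{\frac tn}\Big)\Big]^t\le K\Big[\frac{34\sqrt q}{\omega\sqrt{\min\{t,k\}}}\Big]^t .$$

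The last step uses $t\le q\le n/k$. For $|\zeta|\le\frac\omega{68}\sqrt{k/q}$, it follows that

$$|\zeta|^t\|w_t\|_{L^2}\le K2^{-t}\max\{1,(k/t)^{t/2}\}\le K2^{-t}e^{k/2}.$$

Summing over $t$ gives $\|f^\top\mathcal D(A+\zeta ff^\top)\|_{L^2}\le2Ke^{k/2}$. The same bound holds for $\mathcal D'$. Apply Cauchy–Schwarz and remove the conditioning. ∎

### 7.3 Proofs of Theorems 1 and 2 and of the lower bound in Theorem 4

Put $k_K=\lceil\log(200K^2)\rceil$, and note that $6\le k_K\le10\log(2K)$.

*Proof of Theorem 1.* Since $qs\ge\log2$, we may assume $\kappa\ge6$, so that $\Lambda=\kappa-3\ge\kappa/2$. Take $k=\min\{2q,k_K\}$, which is at most $10s$. Suppose that

$$640\,qk\le\Lambda,\qquad2000\,qkK^2\le d.\tag{13}$$

Then $R=20k^2\le40qk\le\Lambda$, so (5) and (8) hold.

If $k=2q$, we are in case (a) of Proposition 1. Otherwise $k=k_K$. For $|z|\le8R$, Lemma 7 then gives $|\Phi(z)|\le K^2e^{640qk^2/\Lambda}\le K^2e^k$, which is case (b).

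Both cases are impossible, so (13) fails. This proves $qs\ge c\min\{\kappa,d/K^2\}$. The last assertion follows from $s\le q$ and $s\le\log(2K)$. ∎

*Proof of Theorem 2.* Again take $k=\min\{2q,k_K\}$. Suppose that $qk^3\le c_1\kappa^2$ and $qkK^2\le c_1d$, where $c_1$ is a small absolute constant.

We have $k^4\le2qk^3$ and $k^3\le k_K^3\le CK^2$. For $c_1$ small enough, (5), (8) and the hypotheses of Lemma 8 therefore hold. Moreover, $\omega^2\ge qk^3/(Cc_1)$. Decreasing $c_1$ if necessary, we get $\frac\omega{68}\sqrt{k/q}\ge9R$.

The disc in Lemma 8 then contains $\{|z|\le8R\}$. As before, either (a) or (b) of Proposition 1 holds, a contradiction. Since $k\le10s$, the stated alternative follows. If $d\ge K^2\kappa^2$, either branch gives $qs^3\ge c\kappa^2$, because $s\ge\log2$. This yields the last assertion. ∎

*Proof of the lower bound in Theorem 4.* Take $k=k_K$. Let $\eta$ and $\theta$ be as in (4) with $\alpha=1/(16R)$, and put

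$$\chi(x)=1-\eta\big(400Rx/\sqrt d\big),\qquad\Lambda=L\Big(1+\frac{\theta\sqrt d}{400R}\Big)^l-3 .$$

Here $R$ and $\theta$ depend only on $K$. Where $\chi>0$, we have $M(x)\ge\Lambda+3$. Elsewhere, $M(x)\ge L\ge3$. Hence, for $d$ large in terms of $K$, $L$ and $l$, condition (5) holds and $\Lambda\ge cd^{l/2}$.

If (13) held, Lemma 7 would give case (b) of Proposition 1. Thus $q\ge c\min\{d^{l/2},d\}$. The remaining dimensions are covered by decreasing $c$. ∎

## 8 Proofs of the upper bounds

### 8.1 Bounded Lipschitz constant

Consider the Euler chain

$$x_0=0,\qquad x_{i+1}=x_i-\lambda h(x_i)+\sqrt{2\lambda}\,\xi_{i+1}.$$

Take $\lambda=c/\kappa$ for $\mathcal G_\kappa$ and $\lambda=c/\kappa^2$ for $\mathcal M_\kappa$. In both cases $\|I-\lambda Dh\|^2\le1-\lambda$. By Lemma 1, the chain is $\sqrt2$-Lipschitz on the class.

For $h\in\mathcal G_\kappa$, (A1) and (A4) give

$$W_2^2(\mathcal L(x_q),\pi)\le4d(1-\lambda)^q+2\kappa\lambda d .$$

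This is at most $d/200^2$ for $c$ small and $q=\lceil C/\lambda\rceil$. Each step adds fresh noise, so the queries are distinct almost everywhere. This proves Theorem 3 for $K=\sqrt2$.

*Proof of the upper bound in Theorem 4.* Run the same chain with drift $\nabla u_r$, where $r=C_1\sqrt d$, and with $\lambda=c/M_r$. The argument above needs only strong convexity and a Lipschitz gradient. By Lemma 2, the chain is $\sqrt2$-Lipschitz and has error at most $\sqrt d/100$ after $O(M_r)=O(d^{l/2})$ queries. Its update rules are locally Lipschitz and $\tau$ is injective, so Assumption 1 holds. ∎

### 8.2 Large Lipschitz constant

*Proof of Theorem 3.* Let $600\le b\le\sqrt\kappa$. Put $n=\lceil\kappa/b^2\rceil$ for $\mathcal G_\kappa$ and $n=\lceil\kappa^2/b^4\rceil$ for $\mathcal M_\kappa$. In both cases $\lambda:=1/(nb^2)\le1/\kappa$.

Let $T$ be the $n$-fold iterate of $x\mapsto x-\lambda h(x)$. On $\mathcal G_\kappa$ it is $1$-Lipschitz. On $\mathcal M_\kappa$ its Lipschitz constant is at most $(1+\lambda^2\kappa^2)^{n/2}\le\sqrt e$.

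For $\vartheta\in[0,\pi/2]$, define $\mu(\vartheta)\in[0,1/\lambda]$ by $(1-\lambda\mu)^n=\cos^2\vartheta$. Bernoulli's inequality gives $\mu\ge b^2\sin^2\vartheta$. On $[0,\pi/4]$, differentiation gives

$$\mu'\le2b^2\tan\vartheta\le3b\sqrt\mu .$$

Hence the function

$$\psi(\vartheta)=\min\big\{1,\ \mu(\min\{\vartheta,\pi/4\})^{-1/2}\big\}$$

is $2b$-Lipschitz. Wherever $\mu\ge1$, it differs from $\mu^{-1/2}$ by at most $\sqrt2/b\le1/400$.

Extend $\psi$ to an even function of period $\pi$. By Jackson's theorem, there is a polynomial $P(t)=\sum_{j\le k}p_jt^j$, with $k\le Cb$, such that $|P(\cos^2\vartheta)-\psi(\vartheta)|\le1/400$. Therefore

$$\big|P\big((1-\lambda\mu)^n\big)-\mu^{-1/2}\big|\le1/200\qquad(1\le\mu\le\kappa).\tag{14}$$

Since $|P|\le2$ on $[0,1]$, (A5) gives $\sum_j|p_j|\le e^{Cb}$. With $\xi\sim\mathcal N(0,I_d)$, the sampler returns

$$F_h(\xi)=\sum_{j\le k}p_j\,T^{\circ j}(\xi).$$

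It is $e^{C_2b}$-Lipschitz for an absolute constant $C_2$. It makes $nk$ queries, which is at most $C\kappa/b$ in the first case and $C\kappa^2/b^3$ in the second. The query points are $\xi-\lambda(g_1+\dots+g_{i-1})$, so Assumption 1 holds.

If $h(x)=Hx$ with $I\preceq H\preceq\kappa I$, then (14) gives $\|F_h(\xi)-H^{-1/2}\xi\|_{L^2}\le\sqrt d/200$. A uniform perturbation of $h$ of size $\delta$ moves the output by at most $nk\lambda\delta\sum_j|p_j|$. By (A1), it moves the target by at most $\delta$ in $W_2$. The sampler is thus accurate near Gaussians.

Finally, choose $b=\min\{\sqrt\kappa,(\log K)/C_2\}$. If $b\ge600$, this gives the stated bounds. Otherwise $\kappa$ or $K$ is bounded by an absolute constant, and Section 8.1 gives them. ∎

## A Appendix

**(A1)** Let $u$ be $1$-strongly convex with $|\nabla u(0)|\le1$, and let $X\sim\pi$. Then $\mathbb E|X|^2\le4d$ and $\mathbb P(|X|\ge2\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$. For $\pi'\propto e^{-u'}$, the log-Sobolev and Talagrand inequalities give $W_2(\pi,\pi')\le\|\nabla u-\nabla u'\|_{L^2(\pi')}$. See [17].

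**(A2)** If $F$ is Lipschitz and $\xi,\tilde\xi$ are independent standard Gaussian vectors, then [18]

$$\operatorname{Cov}F(\xi)=\int_0^1\mathbb E\Big[DF(\xi)\,DF\big(t\xi+\sqrt{1-t^2}\,\tilde\xi\big)^\top\Big]\,dt .$$

**(A3)** If $f$ is uniform on the unit sphere of $\mathbb R^n$, $Z$ is an $n\times n$ matrix and $p\ge2$, then

$$\|f^\top Zf\|_{L^p}\le\frac{|\operatorname{tr}Z|+\sqrt2\,(p-1)\|Z\|_F}{n}.$$

To see this, write a standard Gaussian vector as $g=|g|f$ with independent factors. Then $\|g^\top Zg\|_{L^p}\ge n\|f^\top Zf\|_{L^p}$. Gaussian hypercontractivity [19, Chapter 5] gives $\|g^\top Zg-\operatorname{tr}Z\|_{L^p}\le\sqrt2\,(p-1)\|Z\|_F$.

**(A4)** If $u$ is $1$-strongly convex, $\nabla u$ is $\kappa$-Lipschitz and $\lambda\le1/\kappa$, the Euler chain satisfies [20, Theorem 9]

$$W_2^2(\mathcal L(x_q),\pi)\le(1-\lambda)^qW_2^2(\mathcal L(x_0),\pi)+2\kappa\lambda d .$$

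**(A5)** We use the following facts from approximation theory [21].

- *Markov's inequality.* If $\deg P\le k$, then $\max_{[0,R]}|P'|\le(2k^2/R)\max_{[0,R]}|P|$.
- *Alternation.* The error of the best uniform approximation of degree at most $k$ to a continuous function on an interval is attained, with alternating signs, at $k+2$ points.
- *Jackson's theorem.* An even $b$-Lipschitz function of period $\pi$ is within $Cb/k$ of a polynomial of degree at most $k$ in $\cos^2\vartheta$.
- *Coefficients.* If $\deg P\le k$, its coefficients have absolute sum at most $C^k\max_{[0,1]}|P|$.

## References

[1] I. Lytras and P. Mertikopoulos. Contractive kinetic Langevin samplers beyond global Lipschitz continuity. arXiv:2509.12031.

[2] P. Monmarché. High-dimensional MCMC with a standard splitting scheme for the underdamped Langevin diffusion. *Electron. J. Stat.* 15 (2021).

[3] B. Leimkuhler, D. Paulin and P. A. Whalley. Contraction and convergence rates for discretized kinetic Langevin dynamics. *SIAM J. Numer. Anal.* 62 (2024).

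[4] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214 (2000).

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71 (2024).

[6] H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492.

[7] H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

[8] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.

[9] A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.

[10] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS* (2021).

[11] J. M. Sanz-Serna and K. C. Zygalakis. Contractivity of Runge–Kutta methods for convex gradient systems. *SIAM J. Numer. Anal.* 58 (2020).

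[12] K. Burrage and J. C. Butcher. Stability criteria for implicit Runge–Kutta methods. *SIAM J. Numer. Anal.* 16 (1979).

[13] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4 (1994).

[14] S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory* 65 (2019).

[15] T. Johnston and S. Sabanis. A strongly monotonic polygonal Euler scheme. *J. Complexity* 80 (2024).

[16] C. Chen, X. Chen, J. Hong and M. V. Tretyakov. Explicit geometric integrators for Langevin equations with superquadratic potentials. arXiv:2611.19791.

[17] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[18] S. G. Bobkov, F. Götze and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli* 7 (2001).

[19] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

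[20] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.* 20 (2019); arXiv:1802.09188.

[21] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.
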